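# Lower Bounds on Information Losses in Classifiers from Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foggo, Yu, Shi and Gao control the information loss $|I(Y;Z)-\hat I(Y;Z)|$ of an estimated classifier through its total variation error. This paper determines how much smaller than that error the loss can be. Suppose that the true and estimated models have at most $k$ classes and are at total variation distance $\Delta$ after their labels are optimally matched. For every such pair, on any feature space, we prove that the worst loss over encoders with $I(X;Z)\le R$ is at least
$$\min\{R,1\}\cdot\max\{(c\Delta)^{2k-1},\ k^{-C/\Delta}\},$$
where $c$ and $C$ are universal constants. We then construct examples showing that the exponent $2k-1$ is optimal for every $k$, and that polynomial decay in $k$ is the correct behavior for every fixed $\Delta<1$. For balanced classes the optimal exponent is $k$.

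## I. Introduction

A classifier can be wrong about the labels and still be right about how much information a representation carries. Permuting the class names, for example, changes no mutual information at all. This paper asks whether more serious errors can also escape every information measurement.

The question comes from the work of Foggo, Yu, Shi and Gao [1]. They bound information losses by a product of $I(X;Z)$ and the conditional total variation $\bar\delta$ of the estimated model, plus an entropy term. They then study how $\bar\delta$ decays with the sample size. One might hope to improve this program by replacing $\bar\delta$ with a much weaker measure of error. A lower bound on information losses limits every such improvement.

We prove lower bounds that hold for every pair of models, and we construct pairs that nearly attain them. Consider pairs with at most $k$ classes whose distance, after matching labels, is at least $\delta$. The table bounds the worst loss at rate $R$, divided by $\min\{R,1\}$.

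| Regime | Every pair: at least | Some pair: at most |
|---|---|---|
| $\delta\le 1/(200k)$ | $(ck\delta/\ln^2k)^{2k-1}$ | $(96k\delta)^{2k-1}$ |
| The same, with balanced classes | $c_k\delta^k$ | $(96k\delta)^k$ |
| $1/(200k)\le\delta\le c$ | $k^{-C/\delta}$ | $k^{-c/(\delta\ln(1/\delta))}$ |
| Fixed $\delta<1$, large $k$ | $k^{-C/\delta}$ | $k^{-c_\delta}$ |

For two classes, the loss can therefore be as small as the cube of the total variation, but no smaller. With many classes, two models can be at distance $0.99$ while every loss is polynomially small in $k$, but the losses cannot all be superpolynomially small. None of the lower bounds depends on the feature space.

Section II fixes notation and Section III reviews earlier work. Section IV proves the lower bounds, Section V gives the examples, and Section VI concludes. The lemmas are proved in the appendix.

## II. Notation and Assumptions

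The feature $X$ takes values in a Polish space $\mathcal X$. The true model $\mathbb P$ and the estimated model $\hat{\mathbb P}$ share the marginal $\mathbb P_X$, as in [1]. Each has at most $k\ge2$ classes, and we write $N=2k-1$. An *encoder* is a channel from $X$ to a variable $Z$, with $Y-X-Z$ in both models. Hats mark quantities computed in the estimated model.

Information is measured in nats. The positive constants $c$ and $C$ are universal and may change from line to line. Subscripts show any dependence on parameters.

No lower bound can hold for each individual encoder, since a constant $Z$ has no loss. We therefore study
$$L(R)=\sup\{|I(Y;Z)-\hat I(Y;Z)| : I(X;Z)\le R\}.$$
This is the smallest bound that is valid for all encoders of rate at most $R$. We write $L_2$ for the supremum over binary encoders, so $L_2\le L(1)$. Erasing $Z$ with probability $1-\lambda$ multiplies all three mutual informations by $\lambda$. Hence
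$$L(\lambda R)\ge\lambda L(R)\quad(0\le\lambda\le1),\qquad L(R)\ge\min\{R,1\}L(1).\tag{1}$$

For a signed measure $v$ on $\mathcal X$, let $\|v\|$ be its $L^1$ norm and let $\langle w,v\rangle=\int w\,dv$. Let $u_y=\mathbb P_{X|Y=y}$, and let $\mu$ be the law of the random posterior $u_Y$, known as the Blackwell measure. Define $\hat u_y$ and $\hat\mu$ likewise. The signed measure $\sigma=\mu-\hat\mu$ has at most $2k$ atoms, total mass zero and mean zero. Our distance between the models is
$$\Delta=\min\ \mathbb E\,\tfrac12\|U-\hat U\|,$$
where the minimum is over couplings of $U\sim\mu$ and $\hat U\sim\hat\mu$.

We will use one elementary fact several times.

**(P)** If a real polynomial of degree at most $\ell$ is bounded by $1$ on $[0,1]$, then the absolute values of its coefficients sum to at most $11^\ell$.

Indeed, Lagrange interpolation at the points $i/\ell$ bounds this sum by $\sum_i(2\ell)^\ell/(i!(\ell-i)!)\le(4e)^\ell$.

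## III. Background

### A. Information Losses

Information losses arise when the information bottleneck problem [2] is solved with an estimated model. Shamir, Sabato and Tishby [3] bounded them for empirical distributions. Theorem 1 of [1] states the bound
$$\bar\delta\,I(X;Z)+h_2(\bar\delta),\qquad \bar\delta=\mathbb E\,\tfrac12\sum_y|p(y|X)-\hat p(y|X)|,$$
where $h_2$ is the binary entropy.

We do not use that inequality, which needs a further hypothesis. To see this, let $Z=Y=X$ equal $0$ with probability $1/2$ and otherwise be uniform on eight other values, and let the estimate always predict $0$. The loss is $2.5$ bits, while the bound is $2.25$ bits. Total variation does still control the loss, as (2) below shows. Our subject is the opposite direction.

### B. Comparison of Channels

Saying that $L(\infty)$ is small means that, at the input law $\mathbb P_X$, each label channel is approximately *less noisy* than the other [4], [5]. A channel is less noisy than its degraded versions, and Hirche, Rouzé and Stilck França [6] prove an approximate form of this implication. The one-sided converse is false [4]. Buscemi [7] obtains converses by replacing Shannon information with guessing probabilities.

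Our theorems give a two-sided converse for Shannon information itself. The optimal coupling in the definition of $\Delta$ degrades either model to within total variation $\Delta$ of the other. We know of no earlier quantitative converse of this kind.

### C. Moment Problems

The number $2k-1$ comes from the sparse moment problem. Wu and Yang [8] show that two $k$-atomic laws on an interval, whose first $2k-1$ moments agree within $\epsilon$, are at Wasserstein distance $O(k\epsilon^{1/(2k-1)})$. Fan and Li [9] obtain the prefactor $k^3d$ on a simplex with $d$ vertices.

Combining such inequalities with our Lemma 5 would give a lower bound of the form $(\Delta/\mathrm{poly}(k))^{2k-1}$. At constant $\Delta$ this is $k^{-\Theta(k)}$, whereas the truth is $k^{-\Theta(1)}$. Our gain comes from using encoders with many outputs, which test many directions at once.

We also use Cauchy sketches [10], [11], Kergin interpolation [12], Gaussian projections [13] and the triangular discrimination [14]. The one-dimensional case of our example is the Chebyshev moment-matching construction, used for instance in [15].

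## IV. New Lower Bounds on Information Losses

### A. Understanding $\Delta$

A *relabeling* of a model splits its classes using independent randomness and then renames them. It changes neither $\mu$ nor any $I(Y;Z)$. The first lemma says that $\Delta$ is the total variation of [1] with this freedom removed.

**Lemma 1.** *Any relabelings of the two models have $\bar\delta\ge\Delta/3$. Some relabelings, with at most $k^2$ classes, have $\bar\delta=\Delta$. If both models have $k$ equiprobable classes, then $\Delta$ is the minimum of $\bar\delta$ over permutations of the labels.*

Take relabelings with $\bar\delta=\Delta$, and couple their labels maximally given $X$. We have $I(Y;Z)-I(\hat Y;Z)\le H(Y|\hat Y)$, and the same with the roles exchanged. Fano's inequality then gives
$$L(\infty)\le h_2(\Delta)+2\Delta\ln k.\tag{2}$$

### B. Intuition and Setup

Let $\eta(t)=t\ln t$. For a bounded function $w\ge0$ on $\mathcal X$, define
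$$\Psi(w)=\int\eta(\langle w,u\rangle)\,d\sigma(u).$$
Since $\sigma$ has mass zero and mean zero, $\Psi$ vanishes on constants and $\Psi(tw)=t\Psi(w)$ for $t\ge0$.

Suppose that an encoder has conditional density $w_z(x)$ with respect to a measure $\nu$. Then
$$I(Y;Z)=\int\Big[\int\eta(\langle w_z,u\rangle)\,d\mu(u)-\eta(\langle w_z,\mathbb P_X\rangle)\Big]d\nu(z),$$
and consequently
$$I(Y;Z)-\hat I(Y;Z)=\int\Psi(w_z)\,d\nu(z).\tag{3}$$

Small losses thus force $\Psi$ to be nearly additive. The next lemma makes this precise. It allows random functions with very large values, provided that their mean is bounded.

**Lemma 2.** *Let $\mathcal X$ be finite. Let $w,w'\ge0$ be random functions with $\mathbb E[w(x)+w'(x)]\le M$ for all $x$. Then*
$$\mathbb E|\Psi(w+w')-\Psi(w)-\Psi(w')|\le4M\,L(\infty).$$

We will also need to change the feature space. Given bounded functions $T_1,\dots,T_n\ge0$, put
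$$Tv=(\langle T_i,v\rangle)_{i\le n},\qquad \tau=\sum_iT_i,\qquad M=\langle\tau,\mathbb P_X\rangle.$$
The *$T$-pair* consists of the joint laws $p(y)(Tu_y)_i/M$ and $\hat p(y)(T\hat u_y)_i/M$. They have a common feature marginal on $\{1,\dots,n\}$. We write $\Delta^T$ and $L_2^T$ for the quantities of this pair. Finally, let $V_{yy'}=\mathrm{span}(u_y,\hat u_{y'})$.

**Lemma 3.** *Let $\gamma>0$. If $\|Tv\|\ge\gamma\|v\|$ on every $V_{yy'}$, then $\Delta\le3M\Delta^T/\gamma$.*

**Lemma 4.** *There is a finite-valued function of $X$ whose induced pair of models satisfies $\Delta'\ge\Delta/9$ and $L'(\infty)\le2k^2L(1)$.*

### C. Bounding $L(R)$ - The Case of Few Classes

We first show that binary encoders detect the moments
$$m_j(h)=\int\langle h,u\rangle^j\,d\sigma(u).$$
To obtain the exact exponent, we need this estimate to be linear in the loss.

**Lemma 5.** *There is a universal $A$ such that $|m_j(h)|\le A^NL_2$ for all $j\le N$ and all measurable $h$ with $|h|\le1$.*

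Moments control $\Delta$ on a small feature space.

**Lemma 6.** *If $|\mathcal X|\le n$, then for every $s\ge1$,*
$$\Delta\le\frac{C}{ks}\big(n+2^n(Cs)^NL_2\big).$$

A random map then reduces the feature space to logarithmic size.

**Lemma 7.** *Let $\mathcal X$ be finite and let $\kappa=\ln(512k)$. There is a random $T$, with a fixed number $n\le C\ln k$ of components, such that $\mathbb E\tau(x)\le\kappa$ for all $x$ and, with probability at least $1/2$, $\|Tv\|\ge\|v\|/32$ on every $V_{yy'}$.*

**Theorem 1.** *Every pair of models satisfies, for all $R>0$,*
$$L(R)\ge\min\{R,1\}\Big(c\min\Big\{1,\frac{k\Delta}{\ln^2k}\Big\}\Big)^{2k-1}\ge\min\{R,1\}(c\Delta)^{2k-1}.$$
*If both models have $k$ equiprobable classes, then also $L(R)\ge c_k\min\{R,1\}\Delta^k$.*

*Proof.* By (1), we may take $R=1$. Pass to the finite pair of Lemma 4, and let $\Psi$ and $\mu$ refer to that pair. Draw $T$ from Lemma 7, and let $G$ be the event described there.

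A binary encoder of the $T$-pair is a vector $b\in[0,1]^n$. With $w=\sum_ib_iT_i$, it satisfies
$$-M\,H(Z|Y)=\int\big[\eta(\langle w,u\rangle)+\eta(\langle\tau-w,u\rangle)-\eta(\langle\tau,u\rangle)\big]d\mu(u).$$
The entropy $H(Z)$ is the same in both models. The loss of this encoder is therefore
$$|\Psi(w)+\Psi(\tau-w)-\Psi(\tau)|/M.$$
Choose a maximizing $b$ measurably in $T$. Lemmas 2 and 4 give
$$\mathbb E[\mathbf 1_G\,M L_2^T]\le4\kappa L'(\infty)\le8\kappa k^2L(1).$$
We also have $\mathbb EM\le\kappa$.

On $G$, Lemmas 3 and 4 give $\Delta\le CM\Delta^T$. Apply Lemma 6 to the $T$-pair and take expectations over $G$. Since $2^nk^2\le C^N$, there is a universal $B$ such that
$$\Delta\le\frac{C\ln^2k}{ks}\big(1+(Bs)^NL(1)\big)\qquad\text{for all }s\ge1.$$
If $L(1)>B^{-N}$, the first claim already holds. Otherwise take $s=L(1)^{-1/N}/B$, or let $s\to\infty$ if $L(1)=0$. This gives $\Delta\le C(\ln^2k/k)L(1)^{1/N}$, which proves the first inequality. The second follows from $k\ge\ln^2k$ and $\Delta\le1$.

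For balanced classes, we return to the original pair. List the at most $k^2$ nonzero differences $v_l=u_y-\hat u_{y'}$. Choose $\pm1$-valued functions $h_l$ with $\langle h_l,v_l\rangle=\|v_l\|$. Put $h=k^{-2}\sum_lt_lh_l$, where the $t_l$ are independent and uniform on $[-1,1]$.

Given the other coefficients, $\langle h,v_l\rangle$ is uniform on an interval of length $2\|v_l\|/k^2$. By a union bound, some choice of the $t_l$ has $|\langle h,v_l\rangle|\ge\|v_l\|/(2k^4)$ for every $l$.

By Lemma 5, the first $k$ power sums of the lists $(\langle h,u_y\rangle)_y$ and $(\langle h,\hat u_y\rangle)_y$ differ by at most $C_kL_2$. Newton's identities give the same conclusion for the coefficients of the monic polynomials having these roots.

Ostrowski's theorem [16] states that if two monic polynomials of degree $k$ have roots in $[-1,1]$ and coefficients within $\theta$, then their roots can be matched within $C_k\theta^{1/k}$. Using this matching as the coupling gives $\Delta\le C_kL_2^{1/k}$. ∎

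### D. Bounding $L(R)$ - The Case of Many Classes

The bound of Theorem 1 is exponentially small in $k$ even when $\Delta$ is constant. To obtain a polynomial bound, we replace moments of linear functions with moments of a distance. The first step turns losses into bounds on Laplace transforms.

**Lemma 8.** *Let $\mathcal X$ be finite and let $M\ge1$. If $w\ge0$ is a random function with $\mathbb Ew(x)\le M$ for all $x$, then*
$$\Big|\mathbb E\int e^{-\langle w,u\rangle}d\sigma(u)\Big|\le C\,(M L(\infty))^{1/5}.$$

The distance we use is the triangular discrimination
$$D(u,v)=\sum_x\frac{(u(x)-v(x))^2}{u(x)+v(x)}\in[0,2],$$
with the convention $0/0=0$.

**Lemma 9.** *Let $\mathcal X$ be finite, let $r=\lceil16\ln k\rceil$ and let $b>0$. Then*
$$Q=\iint\big(1+D(u,v)/b^2\big)^{-r/2}d\sigma(u)\,d\sigma(v)$$
*is nonnegative, and $\Delta\le6b+3k^{-16}+k^C\sqrt Q$.*

**Theorem 2.** *Every pair of models with $\Delta>0$ satisfies, for all $R>0$,*
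$$L(R)\ge\min\{R,1\}\,k^{-C/\Delta}.$$

*Proof.* Suppose first that $\Delta\le1/k$. Then $k\Delta\ln(1/(c\Delta))\le C\ln k$, so the claim follows from Theorem 1.

Now assume that $\Delta>1/k$. Pass to the finite pair of Lemma 4, and apply Lemma 9 with $b=\Delta'/24\ge1/(216k)$. Since $3k^{-16}\le\Delta'/4$, we obtain $Q\ge k^{-C_1}$ for a universal $C_1$.

We next approximate the kernel by a polynomial. Consider the ellipse with foci $0$ and $2$ whose semiaxes sum to $1+b$. It lies in the half-plane $\mathrm{Re}\,z\ge-b^2/2$. Inside it, $(1+z/b^2)^{-r/2}$ is holomorphic and bounded by $2^{r/2}$.

Bernstein's approximation theorem [17, Theorem 8.2] then gives a real polynomial $q$ of degree $\ell$ whose error on $[0,2]$ is at most $2^{1+r/2}(1+b)^{-\ell}/b$. This is at most $k^{-C_1}/8$ for some $\ell\le C(\ln k)/\Delta$. Since $\sigma$ has total variation norm at most $2$,
$$\iint q(D(u,v))\,d\sigma(u)\,d\sigma(v)\ge\tfrac12k^{-C_1}.\tag{4}$$

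We now bound the same integral by the loss. Fix an atom $v$ of $\sigma$. Expanding the square gives
$$D(u,v)=4a_v(u)-2,\qquad a_v(u)=\sum_x\frac{v(x)^2}{u(x)+v(x)}=\mathbb E\,e^{-\xi u(x)/v(x)},$$
where $x\sim v$ and $\xi$ is an independent standard exponential variable.

Take $j$ independent copies $(x_i,\xi_i)$, and put $w=\sum_{i\le j}\xi_i\mathbf 1_{\{x_i\}}/v(x_i)$. Then $a_v(u)^j=\mathbb Ee^{-\langle w,u\rangle}$, and $\mathbb Ew\le j$ pointwise. Lemma 8 gives
$$\Big|\int a_v(u)^j\,d\sigma(u)\Big|\le C\,(jL'(\infty))^{1/5}.\tag{5}$$
For $j=0$ the integral is zero.

We have $|q|\le2$ on $[0,2]$. Apply (P) to $z\mapsto q(2z)$ and substitute $z=2a-1$. The absolute values of the coefficients of $a\mapsto q(4a-2)$ then sum to at most $2\cdot33^\ell$. Combining this with (4) and (5) gives
$$k^{-C_1}\le C\,33^\ell\,(\ell L'(\infty))^{1/5}.$$
Thus $L'(\infty)\ge k^{-C/\Delta}$. Lemma 4 and (1) complete the proof. ∎

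### E. Some Insights

For a fixed number of classes, (2) and Theorem 1 show that making all information losses vanish is equivalent to learning the model in total variation, up to relabeling. The complexity of the model family must therefore enter any sampling guarantee for $L(R)$ that is uniform over that family, however small $R$ is.

**Corollary 1.** *Let $\mathcal P$ be a family of $k$-class models with a common feature marginal and pairwise distances $\Delta\ge2\delta$. Suppose that a learner receives $m$ labeled samples and returns a $k$-class model. Suppose also that, under every member of $\mathcal P$,*
$$L(R)<\min\{R,1\}\max\{(c\delta)^{2k-1},k^{-C/\delta}\}$$
*with probability at least $1/2$. Then $m\ge\log_k(|\mathcal P|/2)$.*

*Proof.* We use the counting argument of Benedek and Itai [18]. Fix the sampled features and the learner's randomness, whose law does not depend on the model. At most $k^m$ outputs remain possible. By Theorems 1 and 2, a successful output is at distance less than $\delta$ from the truth, so each output succeeds for at most one member of $\mathcal P$. The success probabilities therefore sum to at most $k^m$. ∎

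The high exponents depend on noise in the true labels. Suppose that $Y$ is a function of $X$ and that both models have $k$ equiprobable classes. Let $W$ be the doubly stochastic matrix of $\hat Y$ given $Y$. The encoder $Z=Y$ has loss
$$H(\hat Y|Y)\ge1-\frac1k\sum_{y,y'}W_{yy'}^2\ge\Delta.$$
The first step uses $-\ln t\ge1-t$. For the second, write $W$ as a mixture of permutation matrices. The middle term is then the average of $\bar\delta$ over those permutations.

There is no corresponding lower bound for the type two losses of [1], which compare optimal encoders. Erasing the label with probability $1/2$ halves every $I(Y;Z)$ and leaves the optimal encoders unchanged.

## V. Tightness of Bounds

Our examples will satisfy a bound in pure product form:
$$|I(Y;Z)-\hat I(Y;Z)|\le\epsilon\min\{I(X;Z),1\}\quad\text{for every encoder.}\tag{6}$$
In particular, they have $L(R)\le\epsilon\min\{R,1\}$ at every rate.

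**Construction 1.** Fix integers $d\ge1$ and $J\ge2$, and a number $a\in(0,1]$. Let $\mathcal C\subsetneq\mathbb F_2^d$ be a linear code whose dual has minimum distance $d^\perp$. Let $v$ be a word at Hamming distance $\alpha d>0$ from $\mathcal C$.

Let $Y$ be uniform on $\{y\in\mathbb Z_{2J}^d:y\bmod2\in\mathcal C\}$, and let $\hat Y$ have the law of $Y+v$. On $\mathcal X=\{1,\dots,d\}\times\{\pm1\}$, both models assign to the label $y$ the posterior
$$u_y(i,s)=\frac{1+sa\cos(\pi y_i/J)}{2d}.$$

**Lemma 10.** *Both models of Construction 1 have the uniform feature marginal. They satisfy (6) with $\epsilon=(2a)^{Jd^\perp}$, and $\Delta\ge a\alpha^2/(24J)$.*

**Theorem 3.** *In each of the following cases there is a pair with at most $k$ classes and $\Delta\ge\delta$ that satisfies (6).*

1. *$\delta\le1/(200k)$ and $\epsilon=(96k\delta)^{2k-1}$, with $X$ binary.*
2. *$\delta\le1/(200k)$ and $\epsilon=(96k\delta)^k$, with $X$ binary and $k$ equiprobable classes.*
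3. *$1/(200k)\le\delta\le c$ and $\epsilon=k^{-c/(\delta\ln(1/\delta))}$.*
4. *$\delta<1$ is fixed, $k$ is sufficiently large, and $\epsilon=k^{-c_\delta}$.*

*Proof.* For the first two cases, take $d=1$, $\mathcal C=\{0\}$, $v=1$ and $a=48k\delta$. Then $d^\perp=\alpha=1$, and each model has $J$ equiprobable classes. The choice $J=k$ gives case 2.

For case 1, take $J=2k-1$ and merge the labels $y$ and $-y$, which have the same posterior. This leaves $k$ classes in each model and does not change $\sigma$.

For the remaining cases we use the Gilbert–Varshamov argument. Let $\mathcal C^\perp$ be maximal among linear codes with minimum distance greater than $d/10$. A Hamming ball of radius $d/10$ has size $S\le2^{0.47d}$. By maximality, the balls centered on $\mathcal C^\perp$ cover $\mathbb F_2^d$, so $|\mathcal C|\le S$. Hence $|\mathcal C|S<2^d$, and some $v$ has $\alpha>1/10$.

With $a=1/(2e)$, Lemma 10 gives a pair with at most $(2J)^d$ classes and
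$$\epsilon=e^{-dJ/10},\qquad\Delta\ge\frac1{14000J}.\tag{7}$$
For case 3, take $J=\lfloor1/(14000\delta)\rfloor$ and $d=\lfloor\ln k/\ln(2J)\rfloor$. In the stated range, $J\ge2$ and $d\ge1$, and $dJ\ge c\ln k/(\delta\ln(1/\delta))$.

For case 4, take $J=2$ in (7). In a coordinate where two labels have opposite parity, their cosines differ by $1$. Every true posterior is therefore at total variation at least $a/20$ from every estimated posterior.

Now take $t$ independent copies of the pair. The Bhattacharyya coefficient is multiplicative, so the product pair has
$$\Delta\ge1-(1-a^2/400)^{t/2}.$$
This is at least $\delta$ for some $t$ depending only on $\delta$.

To bound the loss, replace the $t$ labels one at a time. At step $i$, let $O$ denote the other labels, which are independent of the $i$th copy. The change in mutual information is $I(Y_i;Z,O)-I(\hat Y_i;Z,O)$. Here $(Z,O)$ is an encoder of $X_i$, and
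$$I(X_i;Z,O)=I(X_i;Z|O)\le I(X;Z).$$
Thus (6) holds with $\epsilon=te^{-d/5}$. Taking $d=\lfloor(\log_4k)/t\rfloor$ finishes the proof. ∎

## VI. Conclusion

Information losses determine a classifier up to relabeling, with a stability that does not depend on the feature space. For $k$ classes, the smallest possible worst-case loss has order $\min\{R,1\}\Delta^{2k-1}$ as $\Delta\to0$, and order $\min\{R,1\}\Delta^k$ for balanced classes. At a fixed distance it is $\min\{R,1\}k^{-\Theta(1)}$. These rates limit every improvement of a bound that holds for all encoders. When $k$ and $\Delta$ vary together, our bounds match up to a factor $O(\ln^2(1/\Delta))$ in $\Delta$. We have not determined that remaining factor.

## Appendix

### A. Proof of Lemma 1

Write the relabeled joint laws as $(a_lu_l)_l$ and $(b_lv_l)_l$, so that $\bar\delta=\frac12\sum_l\|a_lu_l-b_lv_l\|$. Kantorovich duality gives a function $\phi$ with
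$$\Delta=\int\phi\,d\sigma,\qquad|\phi(u)-\phi(v)|\le\tfrac12\|u-v\|,\qquad|\phi|\le\tfrac12.$$
For probability measures $u,v$ and numbers $a,b\ge0$, we have $|a-b|\le\|au-bv\|$ and $\min\{a,b\}\|u-v\|\le\|au-bv\|+|a-b|$. Therefore
$$a\phi(u)-b\phi(v)\le\tfrac12\min\{a,b\}\|u-v\|+\tfrac12|a-b|\le\tfrac32\|au-bv\|.$$
Summing over $l$ gives $\Delta\le3\bar\delta$.

Conversely, use the pairs $(y,y')$ of an optimal coupling as the labels of both models. This gives $\bar\delta=\Delta$. For equiprobable classes, Birkhoff's theorem shows that some optimal coupling is a permutation. ∎

### B. Proof of Lemma 2

By homogeneity, $|\Psi(w)|\le C\max_xw(x)$, so all the expectations exist.

Consider the encoder that outputs $(w,w')$ with density $(w(x)+w'(x))/M$ relative to the law of this pair. With the remaining probability it outputs a dummy symbol. Given an event $E$, form a second encoder by splitting each output in $E$ into two, with densities $w(x)/M$ and $w'(x)/M$.

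By (3), the signed losses of these two encoders differ by
$$M^{-1}\,\mathbb E\big[\mathbf 1_E\,(\Psi(w+w')-\Psi(w)-\Psi(w'))\big].$$
This has absolute value at most $2L(\infty)$. Apply this to the events on which the integrand is positive and negative, and add. ∎

### C. Proof of Lemma 3

Let $t_y=\|Tu_y\|$ and $\hat t_{y'}=\|T\hat u_{y'}\|$, both of which are positive. The $T$-pair has label probabilities $p(y)t_y/M$ and $\hat p(y')\hat t_{y'}/M$. Let $\pi$ be its optimal coupling, and set
$$a_{yy'}=M\pi_{yy'}/t_y,\qquad b_{yy'}=M\pi_{yy'}/\hat t_{y'}.$$
Then $\sum_{y'}a_{yy'}=p(y)$ and $\sum_yb_{yy'}=\hat p(y')$. These weights define relabelings of the original models, with
$$\bar\delta=\frac12\sum_{y,y'}\|a_{yy'}u_y-b_{yy'}\hat u_{y'}\|\le\frac M{2\gamma}\sum_{y,y'}\pi_{yy'}\Big\|\frac{Tu_y}{t_y}-\frac{T\hat u_{y'}}{\hat t_{y'}}\Big\|=\frac{M\Delta^T}\gamma.$$
Now apply Lemma 1. ∎

### D. Proof of Lemma 4

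In each $V_{yy'}$, choose a unit vector $v_1$ and a $\pm1$-valued function $h_1$ with $\langle h_1,v_1\rangle=1$. If the dimension is two, also choose a unit vector $v_2$ with $\langle h_1,v_2\rangle=0$, and a $\pm1$-valued $h_2$ with $\langle h_2,v_2\rangle=1$.

For $v=av_1+bv_2$, we have $a=\langle h_1,v\rangle$ and $|b|\le|\langle h_2,v\rangle|+|a|$. Hence $\|v\|\le3\max_i|\langle h_i,v\rangle|$.

Let $X'$ record the values of all these functions, of which there are at most $2k^2$. The indicators of its cells satisfy the hypothesis of Lemma 3 with $M=1$ and $\gamma=1/3$. Thus $\Delta\le9\Delta'$.

Every encoder of $X'$ is an encoder of $X$ with rate at most $H(X')\le2k^2$. By (1), $L'(\infty)\le L(2k^2)\le2k^2L(1)$. ∎

### E. Proof of Lemma 5

Fix $h$, and let $m^*=\max_{j\le N}|m_j|$. Note that $m_0=m_1=0$.

List the values of $\langle h,u\rangle$ at the atoms of $\sigma$ as $x_0,\dots,x_N\in[-1,1]$, with repetitions if needed. Consider the Newton interpolant of $x^j$ at these nodes. Its $i$th divided difference is at most $\binom ji$ in absolute value. The coefficients of $\prod_{l<i}(x-x_l)$ have absolute sum at most $2^i$. Integrating the interpolant gives $|m_j|\le3^jm^*$ for all $j$.

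For $|t|\le1$, let
$$\psi(t)=\Psi(1+th)=\sum_{j\ge2}\frac{(-t)^jm_j}{j(j-1)}.$$
Set $\rho=10^{-4}$. For $0\le t\le\rho$, the functions $\rho(1+th)/(\rho+t)$ and $t(1-\rho h)/(\rho+t)$ sum to $1$, so they form a binary encoder. By (3),
$$|\psi(t)+t\psi(-\rho)/\rho|\le2L_2.$$

Truncate the power series on the left at degree $2N$. The resulting polynomial is bounded on $[0,\rho]$ by $2L_2+(3\rho)^{2N}m^*$. By (P) and $j(j-1)\le2^j$,
$$m^*\le2^N\rho^{-N}11^{2N}\big(2L_2+(3\rho)^{2N}m^*\big).$$
The coefficient of $m^*$ on the right is $(2178\rho)^N<1/2$. Rearranging proves the lemma. ∎

### F. Proof of Lemma 6

We first bound the entrywise $\ell_1$ norm of the tensor $S_j=\int u^{\otimes j}d\sigma$ for $j\le N$. This norm is the absolute sum of the coefficients of the homogeneous polynomial $m_j(h)$.

Let $h=h'+ih''$ be complex, with $|h|\le1$. By Lemma 5, the polynomial $t\mapsto m_j(h'+th'')$ is bounded by $2^jA^NL_2$ on $[0,1]$. By (P), its value at $t=i$ is at most $22^jA^NL_2$ in modulus. Cauchy's estimate bounds each coefficient of $m_j$ by the same number. There are at most $2^{n+j}$ coefficients, so
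$$\|S_j\|_1\le2^n(44A)^NL_2.\tag{8}$$

By duality, $2\Delta=\int\phi\,d\sigma$ for some $\phi$ that is $1$-Lipschitz on $(\mathbb R^n,\ell_1)$. Fix a Schwartz probability density $f$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$. Bernstein's inequality gives $\|f^{(j)}\|_1\le1$ for all $j$.

Let $\beta=sN$. Let $g$ be $\phi$ convolved in each coordinate with $\beta f(\beta\,\cdot)$. Then $|g-\phi|\le Cn/\beta$. Every partial derivative of $g$ of order $j\ge1$ is bounded by $\beta^{j-1}$, as one sees by placing one derivative on $\phi$ and the rest on the densities.

List the atoms of $\sigma$ as $z_0,\dots,z_N$, with repetitions if needed. Kergin's interpolation formula [12] states that, whenever $u$ is one of these points,
$$g(u)=\sum_{j=0}^N\frac1{j!}\big\langle\mathbb E\,\nabla^jg(\zeta_j),\ (u-z_0)\otimes\cdots\otimes(u-z_{j-1})\big\rangle.$$
Here $\zeta_j$ is a convex combination of $z_0,\dots,z_j$ with uniformly random weights.

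Integrate this identity against $\sigma$. The terms $j=0,1$ vanish. The $j$th product expands into $2^j$ terms, each of which integrates to a tensor product of some $S_i$ with probability vectors. By (8),
$$\Big|\int g\,d\sigma\Big|\le\frac{2^n(44A)^NL_2}\beta\sum_{j\le N}\frac{(2\beta)^j}{j!}\le\frac{2^n(44e^2As)^NL_2}\beta.$$
Adding the smoothing error proves the lemma. ∎

### G. Proof of Lemma 7

Discard the points of probability zero. The span $V$ of all the posteriors has dimension at most $2k$. Take an Auerbach basis $(e_i)$ of $V$, that is, a basis of unit vectors whose coordinate functionals have norm one. Put $s_x=\sum_i|e_i(x)|$. Then $s_x>0$, $\sum_xs_x\le2k$, and $|v(x)|\le s_x\|v\|$ for all $v\in V$.

Let the $\zeta_x$ be independent standard Cauchy variables, and put
$$\xi(x)=\zeta_x\,\mathbf 1\{1/32\le s_x|\zeta_x|\le16k\}.$$
Then $\mathbb E|\xi(x)|\le\kappa$. For a unit vector $v\in V$, we have three estimates.

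- The sum $\langle\zeta,v\rangle$ is standard Cauchy, so it has modulus at least $1$ with probability $1/2$.
- Some coordinate exceeds its upper cutoff with probability at most $\sum_xs_x/(16k)\le1/8$.
- The terms below the lower cutoff have mean zero and total variance at most $\sum_xv(x)^2/(32s_x)\le1/32$. Their sum has modulus at least $1/2$ with probability at most $1/8$.

Together these give $|\langle\xi,v\rangle|\ge1/2$ with probability at least $1/4$.

Take $r$ independent copies of $\xi$. Let the $n=2r$ components of $T$ be their positive and negative parts, divided by $r$. Then $\mathbb E\tau(x)\le\kappa$. By Hoeffding's inequality, a fixed unit vector $v\in V$ has $\|Tv\|\ge1/16$ except with probability $e^{-r/32}$.

The operator norm of $T$ on $V$ is at most $\sum_x\tau(x)s_x$. By Markov's inequality, this is at most $8k\kappa$ with probability at least $3/4$.

The unit spheres of the spaces $V_{yy'}$ have $1/(256k\kappa)$-nets of total size at most $k^2(1+512k\kappa)^2$. For $r=\lceil C\ln k\rceil$, every net point satisfies $\|Tv\|\ge1/16$ with probability at least $3/4$. When both events hold, $\|Tv\|\ge1/32$ on all these spheres. ∎

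### H. Proof of Lemma 8

Write $L=L(\infty)$. Define a signed measure on $[0,\infty)$ by $\nu(E)=\mathbb E\,\sigma\{u:\langle w,u\rangle\in E\}$. Its total variation norm is at most $2$. The function
$$F(s)=\int\!\int_0^1\!\int_0^1\frac{da\,db}{s+a+b+t}\,d\nu(t)$$
is holomorphic off $(-\infty,0]$.

Since $\eta''(t)=1/t$, for real $s\ge1$ we have
$$F(s)=\mathbb E[\Psi(w+s+2)-2\Psi(w+s+1)+\Psi(w+s)].$$
Lemma 2, with $w'$ constant, gives $\mathbb E|\Psi(w+s)-\Psi(w)|\le4(M+s)L$. Hence $|F(s)/s|\le64ML$ on $[1,\infty)$.

The sector $|\arg(s-1)|\le5\pi/6$ stays at distance at least $1/2$ from $(-\infty,0]$. On it, $|F(s)/s|\le8$. Apply Hadamard's three-lines theorem in the variable $\ln(s-1)$. On the contour $\Gamma$ formed by the rays $\arg(s-1)=\pm2\pi/3$, it gives
$$|F(s)/s|\le(64ML)^{1/5}\,8^{4/5}.$$

Orient $\Gamma$ upward. The residue theorem gives
$$\frac1{2\pi i}\int_\Gamma e^sF(s)\,ds=(1-e^{-1})^2\int e^{-t}d\nu(t).$$
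Since $\int_\Gamma|se^s|\,|ds|$ is a finite constant, the lemma follows. ∎

### I. Proof of Lemma 9

Define $\iota(u)(x,s)=\sqrt2\,u(x)e^{-su(x)}$, an element of $L^2(\mathcal X\times(0,\infty))$. Direct integration gives $|\iota(u)-\iota(v)|^2=D(u,v)$. The Cauchy–Schwarz inequality gives $\frac12\|u-v\|\le\sqrt{D(u,v)/2}$.

Map the span of the embedded posteriors to $\mathbb R^r$ by a matrix with independent $\mathcal N(0,1/r)$ entries. Write $\Pi u$ for the image of $\iota(u)$. Then $|\Pi u-\Pi v|^2$ has the law of $D(u,v)\chi_r^2/r$. We use the Chernoff bounds
$$\Pr(\chi_r^2\le r/4)\le e^{-r/4},\qquad\Pr(\chi_r^2\ge9r)\le e^{-r}.$$

Put $\theta^2=b^2/(2r)$. Let $f$ be the density obtained by convolving the image of $\sigma$ under $\Pi$ with $\mathcal N(0,\theta^2I_r)$. Then
$$Q_\Pi:=(4\pi\theta^2)^{r/2}\|f\|_2^2=\iint e^{-|\Pi u-\Pi v|^2/(4\theta^2)}d\sigma(u)\,d\sigma(v).$$
The Laplace transform of $\chi_r^2$ shows that $\mathbb EQ_\Pi=Q$. In particular, $Q\ge0$.

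Since $k^2e^{-r/4}\le1/4$, Markov's inequality lets us fix $\Pi$ such that $Q_\Pi\le2Q$ and
$$|\Pi u_y-\Pi\hat u_{y'}|\ge\tfrac12\sqrt{D(u_y,\hat u_{y'})}\quad\text{for all }y,y'.$$

The balls of radius $3\theta\sqrt r=3b/\sqrt2$ around the projected atoms have total volume at most $2k(18\pi e\theta^2)^{r/2}$. Outside them, $|f|$ has mass at most $2e^{-r}$. Applying Cauchy–Schwarz inside them gives
$$\|f\|_1\le\sqrt{2k(9e/2)^{r/2}Q_\Pi}+2e^{-r}\le k^C\sqrt Q+2e^{-r}.$$

Couple the Gaussian perturbations of $\Pi U$ and $\Pi\hat U$ maximally, and extend this to a coupling of $U$ and $\hat U$. Except with probability $\frac12\|f\|_1+2e^{-r}$, the perturbed points agree and both noise vectors have length at most $3b/\sqrt2$.

In that case $|\Pi U-\Pi\hat U|\le3\sqrt2\,b$, and so $\frac12\|U-\hat U\|\le6b$. Otherwise this distance is at most $1$. Since $e^{-r}\le k^{-16}$, the lemma follows. ∎

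### J. Proof of Lemma 10

*Moments.* The label $Y$ is uniform on a subgroup of $\mathbb Z_{2J}^d$. For $\lambda\in\mathbb Z^d$, the character $e^{i\pi\lambda\cdot y/J}$ has mean zero under both models, unless $\lambda/J$ is an integer vector whose reduction modulo $2$ lies in $\mathcal C^\perp$. Each $\cos(\pi y_i/J)$ therefore has mean zero, and both feature marginals are uniform.

The two means of a character can differ only if that reduction is nonzero. This forces $\|\lambda\|_1\ge Jd^\perp$. Hence every polynomial in the cosines of total degree less than $Jd^\perp$ has the same mean under both models.

*Loss.* Given an encoder, let $q_z=\mathbb P_{X|Z=z}$. Use (3) with $\nu=\mathbb P_Z$ and $w_z=2d\,q_z$. Then $\langle w_z,u_y\rangle=1+at_z(y)$, where
$$t_z(y)=\sum_i\big(q_z(i,1)-q_z(i,-1)\big)\cos(\pi y_i/J).$$
We have $|t_z(y)|\le\min\{1,\|q_z-\mathbb P_X\|\}$. In the power series of $\eta(1+at_z)$, all terms of degree less than $Jd^\perp$ cancel between the models. Therefore
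$$|\Psi(w_z)|\le2a^{Jd^\perp}\min\{1,\|q_z-\mathbb P_X\|^2\}.$$
Pinsker's inequality gives $\mathbb E\|q_Z-\mathbb P_X\|^2\le2I(X;Z)$. Since $4a^{Jd^\perp}\le(2a)^{Jd^\perp}$, we obtain (6).

*Distance.* For labels $y$ and $y'$,
$$\tfrac12\|u_y-u_{y'}\|=\frac a{2d}\sum_i|\cos(\pi y_i/J)-\cos(\pi y_i'/J)|.$$
Put $b_i=\max\{1,\mathrm{dist}(y_i,J\mathbb Z)\}/J$. Suppose that $y_i$ and $y_i'$ have opposite parity. Reflect them to distinct $j,j'\in\{0,\dots,J\}$ with the same cosines. The $i$th summand is then
$$2\sin\frac{\pi(j+j')}{2J}\,\sin\frac{\pi|j-j'|}{2J}\ge\frac{2b_i}J.$$

Each value of $Y_i$ has probability at most $1/J$. It follows that $\Pr(b_i\le t)\le6t$, since the event is empty for $t<1/J$ and otherwise contains at most $2(2tJ+1)\le6tJ$ residues.

Take $t=\alpha/12$. Under any coupling, at least $\alpha d$ coordinates of $Y$ and $\hat Y$ have opposite parity. In expectation, at least $\alpha d/2$ of these also have $b_i>t$. Hence
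$$\Delta\ge\frac a{2d}\cdot\frac{\alpha d}2\cdot\frac{2t}J=\frac{a\alpha^2}{24J}.$$
∎

## References

[1] B. Foggo, N. Yu, J. Shi and Y. Gao, "Information losses in neural classifiers from sampling," *IEEE Trans. Neural Netw. Learn. Syst.*, 2020.

[2] N. Tishby, F. Pereira and W. Bialek, "The information bottleneck method," *Proc. Allerton Conf.*, 1999.

[3] O. Shamir, S. Sabato and N. Tishby, "Learning and generalization with the information bottleneck," *Theor. Comput. Sci.*, 2010.

[4] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, 1977.

[5] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," arXiv:1609.06877.

[6] C. Hirche, C. Rouzé and D. Stilck França, "On contraction coefficients, partial orders and approximation of capacities for quantum channels," arXiv:2011.05949.

[7] F. Buscemi, "Degradable channels, less noisy channels, and quantum statistical morphisms: An equivalence relation," arXiv:1511.08893.

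[8] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," arXiv:1807.07237.

[9] Z. Fan and J. Li, "Efficient algorithms for sparse moment problems without separation," arXiv:2207.13008.

[10] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, 2006.

[11] C. Sohler and D. Woodruff, "Subspace embeddings for the $L_1$-norm with applications," *Proc. STOC*, 2011.

[12] C. Micchelli and P. Milman, "A formula for Kergin interpolation in $\mathbb R^k$," *J. Approx. Theory*, 1980.

[13] W. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, 1984.

[14] F. Topsøe, "Some inequalities for information divergence and related measures of discrimination," *IEEE Trans. Inf. Theory*, 2000.

[15] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, 2017.

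[16] A. Ostrowski, *Solution of Equations and Systems of Equations*, Academic Press, 1966, Appendix A.

[17] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[18] G. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theor. Comput. Sci.*, 1991.
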